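# How Much Weaker Is Pseudomonotonicity than Monotonicity for Sparse Nonlinear Equations?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods for large systems are often analysed under pseudomonotonicity and tested on diagonal or tridiagonal problems. This paper asks how far a sparse pseudomonotone map can be from monotone. Let $\Omega$ be $L$-Lipschitz and pseudomonotone on all of $\mathbb R^n$, with no identically zero component. If $\Omega$ is tridiagonal and $n\ge5$, then $\Omega+\gamma LI$ is monotone for $\gamma=\tan^2\frac{\pi}{4(n-3)}$, and this constant is best possible for every such $n$. For any connected sparsity graph of radius at least three and maximum degree $\Delta$, the best constant lies between $1/(2H)$ and $48\Delta/H$, where $H$ is the maximal hitting time of the fastest reversible random walk on the graph. For the periodic five-point stencil with even side length, the best constant is asymptotic to $\pi/(2n\ln n)$. As an application, for unconstrained systems with the tridiagonal or the five-point pattern, a residual $\epsilon$ can be reached with $O(1+LR/\epsilon)$ evaluations, uniformly in $n$, where $R$ bounds the initial distance to a solution.

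**Keywords:** nonlinear equations; pseudomonotone map; sparse Jacobian; hitting time; sharp constant; derivative-free method

**MSC:** 47H05; 26B25; 65H10; 05C81

## 1. Introduction

We are concerned with the system
$$\Omega(x)=0,\qquad x\in E\subset\mathbb R^n,\tag{1}$$
where $\Omega=(\omega_1,\dots,\omega_n)^T:\mathbb R^n\to\mathbb R^n$ is continuous and $E$ is closed and convex. Sulaiman et al. [1] solve (1) by the MZPRP method, which combines a conjugate gradient direction with the hyperplane projection of [2]. They emphasise that their analysis needs $\Omega$ to be only pseudomonotone on $\mathbb R^n$, rather than monotone. Twelve of their thirteen test problems have a diagonal, bidiagonal or tridiagonal Jacobian, and the dimensions run from $10^3$ to $10^5$. This raises a question: *for systems of this size and shape, how much weaker is the weaker assumption?*

The closest earlier work concerns variables that do not interact. Debreu and Koopmans [3] and Crouzeix and Lindberg [4] proved that a quasiconvex separable sum of nonconstant functions has at most one nonconvex term. Crouzeix and Hassouni [5] developed the counterpart for separable products of operators. The recent extensions to topological vector spaces [6] and to star quasiconvexity [7] also assume separability. These results concern disconnected sparsity graphs, whereas the graph of a tridiagonal system is connected.

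For coupled variables, it is known that the Jacobian of a pseudomonotone map is positive semidefinite on a hyperplane [8]. This condition does not limit the size of the remaining eigenvalue. Blekherman et al. [9] bounded the least eigenvalue of a symmetric matrix whose principal submatrices of a given order are all positive semidefinite. A relative of their problem, with a prescribed sparsity pattern, appears below. To our knowledge, no bound on the failure of monotonicity in terms of a connected sparsity graph has been given before.

Consider the $L$-Lipschitz maps with sparsity graph $G$ that are pseudomonotone on $\mathbb R^n$, have a zero, and have no identically zero component. Let $\gamma(G)$ be the least $\gamma\ge0$ such that $\Omega+\gamma LI$ is monotone for all of them. Trivially $\gamma(G)\le1$, and equality holds for the complete graph. Our results are the following.

- If $G$ is connected, with radius at least three and maximum degree $\Delta$, then $1/(2H(G))\le\gamma(G)\le48\Delta/H(G)$. Here $H(G)$ is the optimal hitting time defined in (4). Moreover, $\gamma(G)\le3(\Delta+1)/n$.
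- For tridiagonal systems with $n\ge5$, we have exactly $\gamma=\tan^2\frac{\pi}{4(n-3)}$. At the smallest dimension used in [1], this is below $6.3\times10^{-7}$.
- For the periodic five-point stencil with even side length, $\gamma\sim\pi/(2n\ln n)$.
- For these two patterns and $E=\mathbb R^n$, a residual $\epsilon$ can be reached with $O(\epsilon^{-1})$ evaluations, uniformly in $n$. This is the order known for monotone maps [10,11]. The standard dimension-free bound under pseudomonotonicity is $O(\epsilon^{-2})$ [12].

Section 2 introduces the quantities involved. Section 3 proves the bounds for general graphs, and Section 4 finds the two sharp constants. Section 5 contains the application, and Section 6 concludes.

## 2. Motivation and Proposed Measure

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The map $\Omega$ is *pseudomonotone* if
$$\Omega(y)^T(x-y)\ge0\ \Longrightarrow\ \Omega(x)^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n.\tag{2}$$
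This is the standard definition and the one used in the proof of Lemma 3 of [1], although formula (13) of that paper prints the implication in reverse. We measure the failure of monotonicity by
$$\delta(\Omega)=\inf\{\delta\ge0:\ (\Omega(x)-\Omega(y))^T(x-y)\ge-\delta\|x-y\|^2\text{ for all }x,y\}.\tag{3}$$

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$, and let $N[i]$ consist of $i$ and its neighbours. The map $\Omega$ is *$G$-sparse* if each $\omega_i$ depends only on the variables indexed by $N[i]$. A matrix $S$ is $G$-sparse if $S_{ik}=0$ for $k\notin N[i]$. Tridiagonal systems correspond to the path $P_n$. We call a vertex *remote* if some vertex is at distance at least three from it. Thus $G$ has radius at least three exactly when all its vertices are remote. This is automatic if $n>\Delta^2+1$.

Suppose $G$ is connected. Positive edge weights $c_{ik}$ define a reversible random walk, which moves from $i$ to $k$ with probability proportional to $c_{ik}$. Let $t_c(i,j)$ be the expected time it takes to reach $j$ from $i$, and put
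$$H(G)=\inf_c\ \max_{i,j}\ t_c(i,j).\tag{4}$$
A related optimisation of edge weights is studied in [13]. We use the commute time identity together with the Dirichlet principle (see [14]). They state that
$$t_c(j,l)+t_c(l,j)=2\Big(\sum_{ik}c_{ik}\Big)\max_{f\text{ nonconstant}}\frac{(f_j-f_l)^2}{\mathcal E_c(f)},\qquad \mathcal E_c(f)=\sum_{ik}c_{ik}(f_i-f_k)^2.\tag{5}$$
Here and below, $\sum_{ik}$ runs over the edges, each counted once.

The following class of matrices links (3) to (4).

**Definition 1.** A symmetric $G$-sparse matrix $S$ is *admissible* if

(i) $\|S\|\le1$;

(ii) $h^TSh\ge0$ whenever $h$ vanishes on $N[j]$ for some remote vertex $j$;

(iii) $h^TSh\ge0$ for all $h$ in some hyperplane through the origin.

We write $\kappa(G)$ for the supremum of $-\lambda_{\min}(S)$ over all admissible $S$.

## 3. Monotonicity Analysis

We work under the hypotheses of [1], together with sparsity and the exclusion of equations that read $0=0$.

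**Assumption 1.**

*(A1) $\Omega$ is pseudomonotone on $\mathbb R^n$.*

*(A2) $\Omega$ is $L$-Lipschitz on $\mathbb R^n$.*

*(A3) $\Omega$ has a zero.*

*(A4) $\Omega$ is $G$-sparse, and no $\omega_i$ vanishes identically.*

Thus $\gamma(G)$ is the supremum of $\delta(\Omega)/L$ under Assumption 1.

The first lemma is a whole-line version of the mechanism behind the separable theorems [3–5]. We include a direct proof.

**Lemma 1.** *Let $b:\mathbb R\to\mathbb R$ be continuous and not identically zero. Suppose that $\alpha,\beta\in\mathbb R$ satisfy*
$$\alpha+b(t)(t'-t)>0\ \Longrightarrow\ \beta+b(t')(t'-t)\ge0\qquad\text{for all }t,t'.\tag{6}$$
*Then $\alpha\le\beta$.*

**Proof of Lemma 1.** Otherwise, choose $p\ne0$ with $\beta<p<\alpha$. For any $s$ with $b(s)\ne0$, put $s^+=s+|p|/b(s)$. If $p<0$, then (6) with $(t,t')=(s,s^+)$ gives $b(s^+)/b(s)\ge\beta/p>1$. If $p>0$, then the contrapositive of (6) with $(t,t')=(s^+,s)$ gives $b(s^+)/b(s)\ge\alpha/p>1$.

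In either case, $|b|$ grows at least geometrically under the iteration $s\mapsto s^+$. The step lengths $|p|/|b(s)|$ are therefore summable. Hence $b$ is unbounded along a convergent sequence, which contradicts continuity. □

To apply this lemma, we need lines on which a given component does not vanish identically.

**Lemma 2.** *Let $\Omega$ be continuous and satisfy (A1) and (A4), and let $j$ be remote. Then the points $x$ for which $t\mapsto\omega_j(x+te_j)$ is not identically zero are dense in $\mathbb R^n$.*

**Proof of Lemma 2.** Suppose not. Then $\omega_j=0$ on a nonempty open box $B=\prod_iB_i$ with $B_j=\mathbb R$. By sparsity, we may also take $B_i=\mathbb R$ for $i\notin N[j]$. Choose $k$ with $N[k]\cap N[j]=\emptyset$. By (A4), there is $x\in B$ with $\omega_k(x)\ne0$. Write $x^t=x+te_j$.

We first show that $\Omega(x^t)=\Omega(x)$. Let $\Omega(x)^Tw>0$. For small $s>0$, we have $x^t+sw\in B$ and $\Omega(x)^T(te_j+sw)>0$. Since $\omega_j=0$ on $B$, (2) gives $\Omega(x^t+sw)^Tw\ge0$. Letting $s\to0$ gives $\Omega(x^t)^Tw\ge0$. This holds for every such $w$, so $\Omega(x^t)$ is a multiple of $\Omega(x)$. The multiple is $1$ because $\omega_k(x^t)=\omega_k(x)\ne0$.

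Now choose $y$ with $\omega_j(y)\ne0$, and put $y^s=y+se_k$ for $s\in\mathbb R$. Since $\omega_j(y^s)=\omega_j(y)\neq0$, there is $t$ with $\Omega(y^s)^T(x^t-y^s)>0$. By (2),
$$0\le\Omega(x^t)^T(x^t-y^s)=\Omega(x)^T(x-y)-s\,\omega_k(x).$$
This cannot hold for every real $s$. □

**Lemma 3.** *Under the hypotheses of Lemma 2,*
$$(\Omega(x+h)-\Omega(x))^Th\ge0\qquad\text{for all }x\text{ and all }h\text{ vanishing on }N[j].\tag{7}$$

**Proof of Lemma 3.** By continuity and Lemma 2, we may assume that $b(t)=\omega_j(x+te_j)$ is not identically zero. Sparsity gives $\omega_j(x+h+te_j)=b(t)$. It also shows that $\omega_i$ does not depend on $x_j$ when $h_i\ne0$. Applying (2) to the points $x+te_j$ and $x+h+t'e_j$ therefore yields (6), with $\alpha=\Omega(x)^Th$ and $\beta=\Omega(x+h)^Th$. Lemma 1 completes the proof. □

**Lemma 4.** *For every graph $G$, we have $\gamma(G)\le\kappa(G)$.*

**Proof of Lemma 4.** Let $\Omega$ satisfy Assumption 1 and be differentiable at $x$. Put $S=(\Omega'(x)+\Omega'(x)^T)/(2L)$. This matrix is $G$-sparse. Condition (i) follows from (A2), and (ii) follows from (7). If $\Omega(x)^Th=0$, then (2) gives $\Omega(x+th)^Th\ge0$ for $t>0$, so $h^TSh\ge0$. This proves (iii).

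By Rademacher's theorem, $h^T\Omega'(x)h\ge-L\kappa(G)\|h\|^2$ for almost every $x$ and all $h$. Every mollification of $\Omega+L\kappa(G)I$ is therefore monotone, and so is the map itself. □

The next lemma collects estimates for admissible matrices. Identity (8) is the discrete form of the ground-state and localisation formulas for Schrödinger operators [15]. We write $v\circ f$ for the entrywise product and $\Pi_j$ for the coordinate projection onto $N[j]$.

**Lemma 5.** *Let $S$ be admissible, with least eigenvalue $-\rho<0$ and a corresponding unit eigenvector $v$. Put $A=S+\rho I$ and $a_{ik}=-S_{ik}v_iv_k$. Then*
$$(v\circ f)^TA(v\circ f)=\sum_{ik}a_{ik}(f_i-f_k)^2\qquad\text{for all }f.\tag{8}$$
*Moreover, for each remote vertex $j$,*
$$\rho\|v\circ f\|^2\le\sum_{ik}a_{ik}(f_i-f_k)^2\qquad\text{if }f\text{ vanishes on }N[j],\tag{9}$$
$$\rho\|x\|^2\le2x^TAx+5\|\Pi_jx\|^2\qquad\text{for all }x,\tag{10}$$
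$$\rho\le3\|\Pi_jv\|^2.\tag{11}$$

**Proof of Lemma 5.** We have $\rho\le1$, $0\preceq A\preceq(1+\rho)I$ and $Av=0$. To obtain (8), substitute $f_if_k=\frac12\big(f_i^2+f_k^2-(f_i-f_k)^2\big)$ in its left side and use $Av=0$. Inequality (9) follows from (8) and (ii).

Write $w=\Pi_jx$ and $u=x-w$. By (ii),
$$\rho\|u\|^2\le u^TAu\le2x^TAx+2w^TAw\le2x^TAx+4\|w\|^2.$$
Adding $\rho\|w\|^2\le\|w\|^2$ gives (10). If $x=v$, then $u^TAu=w^TAw\le2\|w\|^2$, and the same addition gives (11). □

For lower bounds, we must turn a matrix into a map that is pseudomonotone on the whole space. We do this by switching each entry slowly to a new value when a nearby variable becomes large, and then adding a large constant vector.

**Lemma 6.** *Let $S$ and $T$ be $G$-sparse matrices, where $S$ is symmetric and satisfies (iii). For $k\in N[i]$, let $W_{ik}$ be a set with $k\in W_{ik}\subset N[i]$. For $U\subset V$, define the $G$-sparse matrix $S^U$ by*
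$$S^U_{ik}=\begin{cases}T_{ik},&U\cap W_{ik}\ne\emptyset,\\ S_{ik},&\text{otherwise}.\end{cases}$$
*Suppose that $\|S^U\|\le\Lambda$ for all $U$, where $\Lambda>0$, and that $w^TS^Uw\ge0$ for all $w$ and all $U\ne\emptyset$. Then $\gamma(G)\ge-\lambda_{\min}(S)/\Lambda$.*

**Proof of Lemma 6.** Fix $\varepsilon>0$. Given $\eta>0$, choose a large $r$ and a smooth nondecreasing function $\tau:[0,\infty)\to[0,1]$ such that $\tau=0$ on $[0,1]$, $\tau=1$ on $[r,\infty)$, and $s\tau'(s)\le\eta$. Define a smooth $G$-sparse map by
$$\Phi_i(x)=2\varepsilon x_i+\sum_{k\in N[i]}\Big[S_{ik}+(T_{ik}-S_{ik})\,\tau(\|x_{W_{ik}}\|)\Big]x_k.$$
Put $U(x,s)=\{l:\tau(|x_l|)>s\}$ and $J(x)=\int_0^1S^{U(x,s)}\,ds$. Then, for $k\in N[i]$,
$$J_{ik}(x)=S_{ik}+(T_{ik}-S_{ik})\max_{l\in W_{ik}}\tau(|x_l|).$$
This maximum differs from $\tau(\|x_{W_{ik}}\|)$ by at most $\eta\ln\sqrt n$. Because $k\in W_{ik}$, each term of $\Phi'$ that comes from differentiating $\tau$ has absolute value at most $\eta|T_{ik}-S_{ik}|$. For small $\eta$, we therefore have
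$$\|\Phi'(x)-2\varepsilon I-J(x)\|\le\varepsilon\qquad\text{for all }x.$$
In particular, $\Phi$ is $(\Lambda+3\varepsilon)$-Lipschitz.

Let $a$ be a unit normal of the hyperplane in (iii), and let $Q=[-r,r]^n$. If $x\notin Q$, then $U(x,s)\neq\emptyset$ for all $s<1$. Hence
$$w^T\Phi'(x)w\ge\varepsilon\|w\|^2\qquad\text{if }x\notin Q\text{ or }a^Tw=0.\tag{12}$$
Since $\Phi'$ is bounded, there is $\theta>0$ such that $w^T\Phi'(x)w>0$ for all $x$ and all unit vectors $w$ with $|a^Tw|\le\theta$. Set $\Omega=\Phi+Ma$, where $M>\theta^{-1}\max_Q\|\Phi\|$.

Suppose that $\Omega(x)^Tw=0$ for a unit vector $w$. Then $x\notin Q$ or $|a^Tw|\le\theta$, and in both cases $w^T\Omega'(x)w>0$. Thus, for any $y$, the function $t\mapsto\Omega(y+tw)^Tw$ has positive derivative at each of its zeros. If it is nonnegative at $0$, it is positive for all $t>0$. This proves (A1), by the usual first-order argument (compare [8]).

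By (12), $\Omega(x)^Tx>0$ on a large sphere, so Brouwer's theorem gives (A3). Also $\partial_i\omega_i\ge\varepsilon$ outside $Q$, which gives (A4). Finally, $\Omega'(0)=S+2\varepsilon I$, so
$$\gamma(G)\ge\frac{-\lambda_{\min}(S)-2\varepsilon}{\Lambda+3\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof. □

**Remark 1.** Take $T=0$ and $W_{ik}=\{i,k\}$. Then $S^U$ is $S$ with the rows and columns in $U$ set to zero. Consequently, for a nonzero symmetric $G$-sparse matrix $S$,
$$\gamma(G)\ge\frac{-\lambda_{\min}(S)}{\|S\|}\quad\text{if all principal submatrices of order }n-1\text{ are positive semidefinite}.\tag{13}$$
For the complete graph, the choice $S=\operatorname{diag}(-1,1,\dots,1)$, $T=I$ and $W_{ik}=V$ gives $\gamma=1$.

We can now prove the result for general graphs.

**Theorem 1.** *Let $G$ be connected, with radius at least three and maximum degree $\Delta$. Then $\kappa(G)/8\le\gamma(G)\le\kappa(G)$, and*
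$$\frac1{2H(G)}\ \le\ \gamma(G)\ \le\ \min\Big\{\frac{48\Delta}{H(G)},\ \frac{3(\Delta+1)}n\Big\}.\tag{14}$$

**Proof of Theorem 1.** Every vertex is remote, and $\gamma(G)\le\kappa(G)$ by Lemma 4. In the first two steps, $S,\rho,v,A$ are as in Lemma 5.

*Comparison with $\kappa$.* Apply Lemma 6 to $\tilde S=S+\frac\rho2I$, with $T=\tilde S+\frac52I$ and $W_{ik}=N[i]$. Every matrix $\tilde S^U$ has norm at most $4$. If $j\in U$, then $\tilde S^U\succeq A-\frac\rho2I+\frac52\Pi_j\succeq0$ by (10). Hence $\gamma(G)\ge\rho/8$.

*Upper bounds.* Summing (11) over $j$ gives $n\rho\le3(\Delta+1)$.

Next, use the weights $c_{ik}=v_i^2+v_k^2+\varepsilon$ with $\varepsilon>0$. Since $|S_{ik}|\le1$, we have $2a_{ik}\le c_{ik}$. Given $f$ and $j$, put $x_i=v_i(f_i-f_j)$. Then $2x^TAx\le\mathcal E_c(f)$ by (8), and also $\|\Pi_jx\|^2\le\mathcal E_c(f)$. So (10) gives
$$\rho\sum_iv_i^2(f_i-f_j)^2\le6\,\mathcal E_c(f).$$
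Since $\|v\|=1$, it follows that for all $j$ and $l$,
$$\rho(f_j-f_l)^2\le2\rho\sum_iv_i^2\big[(f_i-f_j)^2+(f_i-f_l)^2\big]\le24\,\mathcal E_c(f).$$
Moreover, $\sum_{ik}(v_i^2+v_k^2)\le\Delta$. Using (5) and letting $\varepsilon\to0$, we obtain $H(G)\le48\Delta/\rho$. Taking the supremum over $S$ proves both upper bounds.

*Lower bound.* Fix any positive weights $c$, with transition matrix $P$, and put $t=\max_{i,j}t_c(i,j)\ge1$. A positive diagonal similarity turns $P$ into a symmetric $G$-sparse matrix $\hat P$. Its spectrum lies in $[-1,1]$ and contains $1$.

Let the subscript $(j)$ denote deletion of row and column $j$. The matrix $(I-P_{(j)})^{-1}$ is entrywise nonnegative, with row sums $t_c(i,j)$. Its spectral radius is therefore at most $t$, so $I-\hat P_{(j)}\succeq t^{-1}I$. Thus (13) applies to $(1-t^{-1})I-\hat P$, which has norm at most $2$ and least eigenvalue $-1/t$. This gives $\gamma(G)\ge1/(2t)$, and we optimise over $c$. □

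**Remark 2.** The factor $\Delta$ in (14) cannot be removed. Let $G$ be $\Delta$-regular of radius at least three, and suppose that its simple random walk $P$ has second eigenvalue at most $1/2$. Large Ramanujan graphs with $\Delta\ge15$ are examples. If $h$ vanishes on $N[j]$, write $h=\bar h\mathbf 1+g$ with $g\perp\mathbf 1$. Then $(\Delta+1)\bar h^2\le\|g\|^2\le2h^T(I-P)h$, so $\|h\|^2\le\frac{4n}{\Delta+1}h^T(I-P)h$. Hence $\frac12\big(I-P-\frac{\Delta+1}{4n}I\big)$ is admissible, and $\gamma(G)\ge(\Delta+1)/(64n)$. On the other hand, $H(G)\ge n-1$, because in every walk some vertex has mean return time at least $n$.

**Remark 3.** The upper bounds need both (A4) and the global form of (A1). The map $(x_1/(1+x_1^2),0,\dots,0)^T$ satisfies (A1)–(A3) with $L=1$ and $\delta=1/8$ in every dimension. On the orthant $\mathbb R^n_+$, the pseudoconvex function $\ln(1+x_1)-\frac1{n-1}\sum_{i\ge2}\ln(1+x_i)$ has a separable, $1$-Lipschitz, pseudomonotone gradient. Its Hessian at the origin has the eigenvalue $-1$.

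## 4. Sharp Constants for Test Systems

In this section we treat the tridiagonal pattern of the test problems in [1] and its two-dimensional analogue.

**Theorem 2.** *For every $n\ge5$,*
$$\gamma(P_n)=\tan^2\frac{\pi}{4(n-3)}.\tag{15}$$

**Proof of Theorem 2.** Put $m=n-3\ge2$ and $c=\cos\frac\pi{2m}$, so that the right side of (15) equals $(1-c)/(1+c)$. Label the vertices $-1,0,\dots,m+1$.

*Upper bound.* We use the notation of Lemma 5. Put $\phi_i=\pi i/(2m)$ for $0\le i\le m$, with $\phi_{-1}=0$ and $\phi_{m+1}=\pi/2$. Both end vertices are remote. The vector $(\sin\phi_i)$ vanishes on $N[-1]$, and $(\cos\phi_i)$ vanishes on $N[m+1]$. Adding the two instances of (9) gives
$$\rho\le2(1-c)\sum_{i=0}^{m-1}a_{i,i+1}.$$
Now apply (8) to a vector with entries $\pm1$ that changes sign across exactly these $m$ edges. This gives $4\sum_{i=0}^{m-1}a_{i,i+1}\le1+\rho$. Hence $2\rho\le(1-c)(1+\rho)$, that is, $\rho\le(1-c)/(1+c)$. Lemma 4 yields the upper bound.

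*Lower bound.* We use Lemma 6 with matrices whose rows and columns $-1$ and $m+1$ are zero. On the remaining coordinates, we work with the inner product
$$\langle f,g\rangle=\tfrac12f_0g_0+\sum_{i=1}^{m-1}f_ig_i+\tfrac12f_mg_m$$
and its norm $|\cdot|$. A diagonal similarity converts everything to Euclidean coordinates and commutes with the entrywise switching in Lemma 6.

Let $(Pf)_0=f_1$, $(Pf)_m=f_{m-1}$, and $(Pf)_i=\frac12(f_{i-1}+f_{i+1})$ otherwise. Then $P$ is self-adjoint, with eigenvalues $\cos(l\pi/m)$ for $0\le l\le m$. Put $S=cI-P$. Its least eigenvalue is $c-1$ and its norm is $1+c$.

The compression of $P$ to $\{f_0=0\}$ has the eigenvectors $f_i=\sin\frac{(2l-1)\pi i}{2m}$ for $1\le l\le m$. The corresponding eigenvalues are $\cos\frac{(2l-1)\pi}{2m}\le c$. Together with the reflection symmetry, this shows that
$$\langle f,Sf\rangle\ge0\qquad\text{if }f_0=0\text{ or }f_m=0.\tag{16}$$
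In particular, (iii) holds. Define $S^U$ by the following switches, each of the form allowed in Lemma 6. All other entries are left unchanged.

(a) If $U$ meets $\{-1,0,1\}$, change row $0$ from $cf_0-f_1$ to $f_0+f_1$.

(b) If $U$ meets $\{m-1,m,m+1\}$, change row $m$ from $cf_m-f_{m-1}$ to $f_m+f_{m-1}$.

(c) If $U$ meets $\{i,i+1\}$, where $1\le i\le m-2$, set the entries $(i,i+1)$ and $(i+1,i)$ to zero.

We first check positivity. In the quadratic form, switch (a) changes the coefficient of $f_0f_1$ from $-1$ to $0$ and increases that of $f_0^2$. Switch (b) acts in the same way at the other end, and switch (c) removes the term $f_if_{i+1}$. Every nonempty $U$ triggers at least one switch. It therefore cuts $\{0,\dots,m\}$ into at least two intervals $X$, and
$$\langle f,S^Uf\rangle\ge\sum_X\langle f\mathbf 1_X,S(f\mathbf 1_X)\rangle.$$
Each interval misses $0$ or $m$, so the sum is nonnegative by (16).

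We next check the norms. Since $c\ge\frac12$,
$$(1+c)^2I-S^2=(I+P)\big((1+2c)I-P\big)\succeq I+P.$$
Also $\langle f,(I+P)f\rangle=\frac12\sum_{i=0}^{m-1}(f_i+f_{i+1})^2$. Let $B$ be obtained from $S$ by any subset of the switches (a) and (b). Since $m\ge2$,
$$|Bf|^2\le|Sf|^2+\tfrac12(f_0+f_1)^2+\tfrac12(f_{m-1}+f_m)^2\le(1+c)^2|f|^2.$$
A switch of type (c) replaces a tridiagonal matrix $B$ by $\frac12(B+\Sigma B\Sigma)$, where $\Sigma$ is a diagonal matrix of signs that changes sign at the given edge. This cannot increase the norm. Lemma 6 now applies with $\Lambda=1+c$. □

For the dimensions $10^3$ and $10^5$ used in [1], the constant (15) is approximately $6.2\times10^{-7}$ and $6.2\times10^{-11}$, respectively.

**Theorem 3.** *Let $G$ be the nearest-neighbour graph on $\mathbb Z_m^2$, and let $n=m^2$. As $m\to\infty$ through even values,*
$$\gamma(G)=(1+o(1))\,\frac{\pi}{2n\ln n}.$$

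**Proof of Theorem 3.** Write $\mathcal E(f)=\sum_{ik}(f_i-f_k)^2=f^T\mathcal Lf$, where $\mathcal L$ is the graph Laplacian.

*Upper bound.* Let $\chi(i)=\ln\max\{1,|i|\}$, where $|i|$ is the Euclidean distance to $0$ on the torus. This function vanishes on $N[0]$. Its squared discrete gradient at $i\ne0$ is $|i|^{-2}+O(|i|^{-3})$. Hence
$$\mathcal E(\chi)=2\pi\ln m+O(1),\qquad\|\chi\|^2=(1+o(1))\,n\ln^2m.$$
Sum (9) over all translates of $\chi$. The horizontal and vertical edges contribute equally to $\mathcal E(\chi)$, so
$$\rho\|\chi\|^2\le\tfrac12\mathcal E(\chi)\sum_{ik}a_{ik}.$$
Since $m$ is even, we may apply (8) to the checkerboard signs, which gives $4\sum_{ik}a_{ik}\le1+\rho$. Therefore
$$\frac\rho{1+\rho}\le\frac{\mathcal E(\chi)}{8\|\chi\|^2}=(1+o(1))\frac\pi{2n\ln n},$$
and Lemma 4 applies.

*Lower bound.* The eigenvalues of $\mathcal L$ are $\mu_\xi=4-2\cos\xi_1-2\cos\xi_2\in[0,8]$, where $\xi\in\frac{2\pi}m\mathbb Z^2\cap(-\pi,\pi]^2$. For $\xi\ne0$, we have $\mu_\xi\ge1/n$ and $\mu_\xi^{-1}=\|\xi\|^{-2}+O(1)$. Thus
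$$Z:=\frac1n\sum_{\xi\ne0}\mu_\xi^{-1}=\frac{\ln m}{2\pi}+O(1).$$
Suppose $f_j=0$, and write $f=\bar f\mathbf 1+g$ with $g\perp\mathbf 1$. The Cauchy–Schwarz inequality in the Fourier basis gives $\bar f^2=g_j^2\le Z\mathcal E(f)$. Also $\|g\|^2\le n\mathcal E(f)$. Hence $\|f\|^2\le n(Z+1)\mathcal E(f)$. Applying (13) to $\mathcal L-\frac1{n(Z+1)}I$ gives $\gamma(G)\ge1/(8n(Z+1))$, which matches the upper bound. □

Scalable test problems usually repeat one formula in every dimension. For such families, the distinction between the two assumptions disappears in almost all dimensions.

**Corollary 1.** *Let $\varphi:\mathbb R^3\to\mathbb R$ be continuous, with $\varphi(0,\cdot,0)\not\equiv0$. Define $\Omega^{(n)}$ by $\omega_i=\varphi(x_{i-1},x_i,x_{i+1})$, where $x_0=x_{n+1}=0$. There are at most two dimensions $n\ge2$ in which $\Omega^{(n)}$ is pseudomonotone on $\mathbb R^n$ but not monotone.*

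**Proof of Corollary 1.** Suppose that $\Omega^{(n)}$ is pseudomonotone with $n\ge4$, and let $n'\le n-2$. Apply Lemma 3 with $j=n$, taking $x$ and $h$ supported in $\{1,\dots,n'\}$. This shows that $\Omega^{(n')}$ is monotone. Any two exceptional dimensions therefore differ by at most one. □

**Remark 4.** Lemmas 2 and 3 use (2) only with a strict inequality in the premise. The upper bounds in (14) and in Theorems 2 and 3 use neither (A3) nor condition (iii). These upper bounds therefore hold for quasimonotone maps as well, and they give a Debreu–Koopmans theorem with overlapping variables. For example, let $F(x)=\sum_iF_i(x_i,x_{i+1})$ be quasiconvex on $\mathbb R^n$, $n\ge5$, depend on every variable, and have an $L$-Lipschitz gradient. Then $F(x)+\frac L2\tan^2\big(\frac\pi{4(n-3)}\big)\|x\|^2$ is convex.

## 5. Application in Derivative-Free Root Finding

Anchored extragradient methods reduce the residual of a monotone equation at the rate $O(1/k)$ [10,11]. Our bounds show that a small regularisation makes these methods applicable to sparse pseudomonotone systems. In this section $E=\mathbb R^n$. The following algorithm is the method of Lee and Kim [11] applied to a regularised map.

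---

**Algorithm 1:** Regularised anchored extragradient method.

**Input:** $x_0\in\mathbb R^n$ and $L,\lambda>0$. Put $\Psi(x)=\Omega(x)+\lambda(x-x_0)$, $\alpha=1/(L+\lambda)$ and $k=0$.

**Step 1:** Compute $u_k=x_k+\frac1{k+1}(x_0-x_k)$ and $z_k=u_k-\frac{\alpha k}{k+1}\Psi(x_k)$.

**Step 2:** Put $x_{k+1}=u_k-\alpha\Psi(z_k)$, increase $k$ by one, and return to Step 1.

---

If $\Psi$ is monotone and $\alpha^{-1}$-Lipschitz and $\Psi(p)=0$, then Theorem 4.1 of [11] gives
$$\|\Psi(x_k)\|\le\frac{2\|x_0-p\|}{\alpha k},\qquad k\ge1.\tag{17}$$

**Theorem 4.** *Suppose that Assumption 1 holds and that $\|x_0-x^*\|\le R$ for some zero $x^*$.*

*(a) If $\lambda>0$ and $\lambda\ge L\gamma(G)$, then Algorithm 1 satisfies $\|\Omega(x_k)\|\le2(L+\lambda)R/k+\lambda R$ for all $k\ge1$.*

*(b) Suppose that $n\ge2$ and $\gamma(G)\le C/(n\ln n)$. Given $L$, $R$, $C$ and $0<\epsilon\le LR$, a point with $\|\Omega(x)\|\le\epsilon$ can be found with $O((1+C)LR/\epsilon)$ evaluations of $\Omega$. The implied constant is absolute.*

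By Theorems 2 and 3, part (b) applies with an absolute constant $C$ to both patterns of Section 4.

**Proof of Theorem 4.** By (2), $\Omega(x)^T(x-x^*)\ge0$ for all $x$.

(a) The map $\Psi$ is monotone, and $\Psi(x)^T(x-x^*)\ge\lambda(x-x_0)^T(x-x^*)$. By Brouwer's theorem, $\Psi$ has a zero $p$. The same inequality gives $(p-x_0)^T(p-x^*)\le0$, so $\|p-x_0\|\le R$. For every $x$,
$$\|\Omega(x)\|^2=\Omega(x)^T\big(\Psi(x)-\lambda(x-x^*)-\lambda(x^*-x_0)\big)\le\|\Omega(x)\|\big(\|\Psi(x)\|+\lambda R\big).$$
Combining this with (17) proves (a).

(b) Put $K=LR/\epsilon\ge1$. If $n\ln n\ge2CK$, use (a) with $\lambda=\epsilon/(2R)$ and $k=\lceil6K\rceil$.

Otherwise, we use the centre-of-gravity method with the separating hyperplane of [2]. The use of such an extragradient cut in a cutting-plane method is due to Anagnostides et al. [16]. Start with the ball of radius $R+\epsilon/(6L)$ about $x_0$, and let $y$ be the centroid of the current body. Stop if $\|\Omega(y)\|\le\epsilon$. If not, put $z=y-\Omega(y)/(2L)$. Then $\|\Omega(z)-\Omega(y)\|\le\|\Omega(y)\|/2$, so $\Omega(z)\ne0$ and
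$$\Omega(z)^T(y-x^*)\ge\Omega(z)^T(y-z)\ge\frac{\|\Omega(y)\|^2}{4L}\ge\frac\epsilon{6L}\|\Omega(z)\|.$$
Intersect the body with $\{x:\Omega(z)^T(x-y)\le0\}$ and repeat. The body always contains the ball of radius $\epsilon/(6L)$ about $x^*$.

By Grünbaum's theorem [17], a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. The method therefore stops after $O(n\ln(1+6K))$ evaluations. Finally,
$$n\ln(1+6K)=n\ln n+n\ln\frac{1+6K}n\le2CK+1+6K.\qquad\square$$

Part (b) counts evaluations of $\Omega$ only, and not the cost of computing centroids.

## 6. Conclusions

We have measured the gap between pseudomonotonicity and monotonicity for sparse Lipschitz maps on $\mathbb R^n$ with no identically zero component. On connected graphs of bounded degree and radius at least three, the gap is the reciprocal of the optimal hitting time, up to constant factors. It equals $\tan^2\frac\pi{4(n-3)}$ for tridiagonal systems with $n\ge5$, and it is asymptotic to $\pi/(2n\ln n)$ for the periodic five-point stencil with even side length. A large Lipschitz test problem with nontrivial equations that is pseudomonotone and substantially nonmonotone must therefore have vertices of high degree, or be pseudomonotone only on a proper subset of $\mathbb R^n$. The exact constant for wider bands remains open.
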